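# Asymptotically sharp bounds for strong vector equilibrium problems with a fixed convexity error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bigi, Capătă and Kassay proved existence theorems for strong vector equilibrium problems whose bifunction is concavelike-convexlike up to every error $l$ in the interior of the ordering cone. We keep a single error $l$ and determine, to first order, the multiple of $l$ that must be added to the bifunction to restore solvability. On sets with at most $n$ points, and under their sign condition, the worst-case multiple is $2\log_2\log_2 n+O(\log\log\log n)$. This holds for every pointed convex cone with nonempty interior and needs no bound on the values of the bifunction. For 1-Lipschitz saddle functions on a fixed cube, a convexity error $\varepsilon$ produces a worst-case minimax gap of $(2+o(1))\,\varepsilon\log_2\log_2(1/\varepsilon)$.

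**Keywords:** strong vector equilibrium problems, subconvexlike functions, approximate convexity, minimax theorems, strong cone saddle points

**AMS Subject Classification:** 49J35; 90C47; 39B82

## 1 Introduction

Let $A$ and $B$ be nonempty sets, and let $Z\ne\{0\}$ be a real topological vector space ordered by a pointed convex cone $C$ with nonempty interior. The *strong vector equilibrium problem* for $\varphi:A\times B\to Z$ is

$$\text{find }\bar a\in A\text{ such that }\varphi(\bar a,b)\notin -C\setminus\{0\}\text{ for all }b\in B.\tag{VEP}$$

Gong [8] obtained solutions for bifunctions that are concavelike-convexlike in the sense of Fan [7]. Bigi, Capătă and Kassay [3, Theorems 3.2 and 3.3] relaxed this assumption in the manner of Jeyakumar [12]: Fan's inequalities need only hold up to an error $l$, for every $l\in\operatorname{int}C$. Besides topological assumptions, they use the sign condition

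$$\sup_{a\in A}e^*(\varphi(a,b))\ge0\quad\text{for all }b\in B,\tag{1}$$

where $e^*$ is a strictly positive functional. Their proof passes through perturbed problems such as

$$\text{find }\bar a\in A\text{ such that }\varphi(\bar a,b)+\tau l\notin -C\setminus\{0\}\text{ for all }b\in B.\tag{VEP$_\tau$}$$

It sends the convexity error to zero first, and the perturbation afterwards.

We ask how much further this relaxation can go. If Fan's inequalities hold up to one fixed error $l$, how large must $\tau$ be? For sets with at most $n$ points, where compactness and semicontinuity are automatic, we show that the worst-case answer under (1) is

$$2\log_2\log_2n+O(\log\log\log n).$$

In particular, no perturbation proportional to the error works for all compact sets.

The closest earlier work concerns approximately convex functions and sets, beginning with Hyers and Ulam [11]. The error in an $m$-point convexity inequality is at most $\lceil\log_2m\rceil$ times the two-point error (see [4, 5]). Dilworth, Howard and Roberts [6] showed that this growth is sharp. They also constructed approximately convex sets whose Hausdorff distance from their convex hull equals an arbitrarily large diameter.

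Applied to $(VEP_\tau)$, the $m$-point estimate gives the threshold $2\lceil\log_2n\rceil$. Combined with the sparse strategies of Althöfer [1] and Lipton and Young [13], it gives $2\log_2\log_2n+4\log_2R+O(1)$, where $R\ge1$ bounds the oscillation of $e^*\circ\varphi/e^*(l)$. The term in $R$ is unbounded as the error tends to zero. Our main theorem removes it and keeps the optimal leading constant. The proof uses the convexity assumptions in the two variables together, and an example shows that the estimate behind it fails under a one-sided assumption. As in [3], the vector statements are obtained by scalarization.

Section 2 collects the definitions and two elementary lemmas. The upper bound is proved in Section 3, and the matching examples are constructed in Section 4. Section 5 applies both to Lipschitz saddle functions on a cube. There the estimates just quoted give a loss $O(\varepsilon\log(1/\varepsilon))$, while the true worst-case loss is $(2+o(1))\,\varepsilon\log_2\log_2(1/\varepsilon)$.

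## 2 Preliminaries

We write $z_1\le_Cz_2$ for $z_2-z_1\in C$. We fix $l\in\operatorname{int}C$ and a continuous linear functional $e^*$ that is nonnegative on $C$ and satisfies $e^*(l)=1$. Such a functional exists by the separation theorem, and it need not be strictly positive. From now on $\log$ means $\log_2$.

**Definition 2.1** *A bifunction $\varphi:A\times B\to Z$ is called*

*(i) $l$-concavelike if for all $a_1,a_2\in A$ and $t\in[0,1]$ there is $a\in A$ with*
$$t\varphi(a_1,b)+(1-t)\varphi(a_2,b)\le_C\varphi(a,b)+l\quad\text{for all }b\in B;$$

*(ii) $l$-convexlike if for all $b_1,b_2\in B$ and $t\in[0,1]$ there is $b\in B$ with*
$$\varphi(a,b)\le_Ct\varphi(a,b_1)+(1-t)\varphi(a,b_2)+l\quad\text{for all }a\in A;$$

*(iii) $l$-concavelike-convexlike if both conditions hold.*

Definition 2.1 of [3] requires these properties for all $l\in\operatorname{int}C$. For real functions we take $C=\mathbb R_+$, so the error is a positive number.

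For a finite set $A$, let $\Delta(A)$ be the set of probability measures on $A$, with points identified with point masses. A function $\psi:A\times B\to\mathbb R$ on finite sets is viewed as a matrix game and extended bilinearly to $\Delta(A)\times\Delta(B)$. Put

$$\alpha(\psi)=\max_{a\in A}\min_{b\in B}\psi(a,b),\qquad\beta(\psi)=\min_{b\in B}\max_{a\in A}\psi(a,b).$$

By von Neumann's theorem the game has a value

$$v(\psi)=\max_{p\in\Delta(A)}\min_{b\in B}\psi(p,b)=\min_{q\in\Delta(B)}\max_{a\in A}\psi(a,q),$$

which lies between $\alpha(\psi)$ and $\beta(\psi)$. Each player has an optimal strategy supported on at most $\min\{|A|,|B|\}$ points [15].

**Lemma 2.1** *Suppose $\psi$ is $\sigma$-concavelike and $p\in\Delta(A)$ is supported on at most $2^j$ points, where $j\ge0$ is an integer. Then there is $a\in A$ with $\psi(a,\cdot)\ge\psi(p,\cdot)-j\sigma$.*

*Likewise, if $\psi$ is $\sigma$-convexlike and $q\in\Delta(B)$ is supported on at most $2^j$ points, there is $b\in B$ with $\psi(\cdot,b)\le\psi(\cdot,q)+j\sigma$.*

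**Proof.** The case $j=0$ is trivial. For $j\ge1$, write the measure as a convex combination of two measures, each supported on at most $2^{j-1}$ points. Apply the induction hypothesis to both, and then Definition 2.1. □

We call such a point $a$ or $b$ a *rounding* of $p$ or $q$.

For $n\ge2$, let $h$ be the least integer $h\ge16$ with $2^h\ge h^{13}\ln n$, and put

$$k=2^h,\qquad\delta=h^{-6},\qquad\Lambda(n)=h+8\log h+10.\tag{2}$$

Then $\Lambda(n)=\log\log n+O(\log\log\log n)$ as $n\to\infty$.

**Lemma 2.2** *Consider at most $n$ subsets of a finite probability space, and draw $k$ independent points. With probability at least $1/2$, the relative frequency of every subset differs from its probability by at most $\delta$.*

**Proof.** By Hoeffding's inequality [10], the probability of failure is at most $2n\exp(-2k\delta^2)\le2n^{1-2h}\le1/2$. □

## 3 Sufficient perturbations for strong solutions

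Throughout this section $|A|,|B|\le n$, and $h,k,\delta$ are as in (2). We begin with a coarse estimate. It loses a factor of two when the two errors are equal, but it becomes bounded when the error in the first variable is of order $1/h$. Both cases will be needed.

**Proposition 3.1** *If $\psi:A\times B\to\mathbb R$ is $\sigma$-concavelike and $1$-convexlike, then*
$$v(\psi)-\alpha(\psi)\le2\sigma h+1.$$
*If $\psi$ is $1$-concavelike-convexlike, then also $\beta(\psi)-v(\psi)\le2h+1$.*

**Proof.** Put $c=v(\psi)-\sigma h$ and $U_b=\{a\in A:\psi(a,b)<c\}$.

No $k$ of the sets $U_b$ cover $A$. Indeed, the game restricted to columns $b_1,\dots,b_k$ has value at least $v(\psi)$, and it has an optimal row strategy supported on at most $k$ points. A rounding of this strategy lies outside every $U_{b_j}$.

It follows that no $q\in\Delta(B)$ satisfies $q\{b:a\in U_b\}\ge2\delta$ for all $a$, since Lemma 2.2 would then produce such a cover. Von Neumann's theorem for the matrix $\mathbf 1_{U_b}(a)$ therefore gives $p\in\Delta(A)$ with $p(U_b)<2\delta$ for all $b$. By Lemma 2.2, there are $a_1,\dots,a_k\in A$ such that

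$$|\{i:\psi(a_i,b)<c\}|\le3\delta k\quad\text{for all }b\in B.\tag{3}$$

We claim that the game restricted to these rows has value greater than $c-1$. Let $q$ be an optimal column strategy for that game, supported on at most $k$ points. Partition $[0,1)$ into consecutive half-open intervals $J_b$ of lengths $q(b)$. For a half-open dyadic interval $I\subseteq[0,1)$, define

$$q_I(b)=\frac{|I\cap J_b|}{|I|},\qquad g_I(i)=c-\psi(a_i,q_I),\qquad\Phi(I)=\frac1k\sum_{i=1}^k\min\{g_I(i)^+,h\}.$$

Applying (3) to a rounding of $q_I$ shows that $g_I(i)>h$ for at most $3\delta k$ indices.

If $I'$ and $I''$ are the halves of $I$, then $g_I=(g_{I'}+g_{I''})/2$. At indices where both $g_{I'}$ and $g_{I''}$ are at most $h$, we use convexity of the positive part. At the other indices, of which there are at most $6\delta k$, we bound the summand by $h$. Hence

$$\Phi(I)\le\tfrac12\big(\Phi(I')+\Phi(I'')\big)+6\delta h.\tag{4}$$

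There are $k^2$ dyadic intervals of length $2^{-2h}$. For all but at most $k$ of them, $q_I$ is a point mass, and then (3) gives $\Phi(I)\le3\delta h$. For the rest, $\Phi(I)\le h$. Iterating (4) through $2h$ levels yields

$$\Phi([0,1))\le12\delta h^2+3\delta h+h/k<1.$$

Thus $\psi(a_i,q)>c-1$ for some $i$, which proves the claim.

Rounding an optimal row strategy of the restricted game gives $\alpha(\psi)\ge c-1-\sigma h$. This is the first assertion. The second follows by applying the first to $(b,a)\mapsto-\psi(a,b)$. □

The main result removes the factor of two. Its proof rounds a random sample from an optimal strategy. The rounded point takes at most $n$ values, so knowing it can substantially bias only a few entries of the sample. These entries may still carry very large payoffs. We therefore round several times, with disjoint sets of exceptional entries, and average.

**Theorem 3.1** *Suppose $|A|,|B|\le n$ and $\psi:A\times B\to\mathbb R$ is $1$-concavelike-convexlike. Then*
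$$v(\psi)-\Lambda(n)\le\alpha(\psi)\le\beta(\psi)\le v(\psi)+\Lambda(n).$$

**Proof.** By symmetry it suffices to prove the first inequality. After adding a constant, we may assume $v(\psi)=0$. Let $\nu\in\Delta(A)$ be optimal. For $q\in\Delta(B)$ put

$$M(q)=\max_{a\in A}\psi(a,q),\qquad g_q(a)=M(q)-\psi(a,q).$$

The function $M$ is convex and nonnegative, and

$$g_q\ge0,\qquad\sum_{a\in A}\nu(a)g_q(a)\le M(q).\tag{5}$$

Set $W=h^6$, $T=4h^7$ and $K=32h^8$. Note that $T\ge(W+1)(3h+1)$.

*Step 1.* For $b\in B$ let

$$V_b=\{a:\psi(a,b)+WM(b)<0\}=\{a:g_b(a)>(W+1)M(b)\}.$$

By (5) and Markov's inequality, $\nu(V_b)\le\delta$; if $M(b)=0$, the set $V_b$ is $\nu$-null. Call $\xi\in A^k$ *typical* if every $V_b$ contains at most $2\delta k$ of its entries. By Lemma 2.2, the typical tuples have $\nu^k$-measure at least $1/2$.

Fix a typical $\xi$ and consider

$$G=\left\{\left(\frac{u-\psi(\xi_i,q)}{1+u}\right)_{i=1}^k:\ q\in\Delta(B),\ M(q)\le u\le\max_{A\times B}\psi\right\}\subseteq\mathbb R^k_+.$$

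This set is compact and convex, because it is the image of a compact convex set under a linear-fractional map with positive denominator. We claim that

$$|\{i:z_i>T\}|\le2\delta k\quad\text{for every }z\in G.\tag{6}$$

Let $z$ correspond to $(q,u)$, and suppose $S=\{i:z_i>T\}$ is nonempty. Take any probability measure $p_0$ on $\{\xi_i:i\in S\}$. Then $\psi(p_0,q)<u-T(1+u)$. The function

$$(a,b)\mapsto\frac{\psi(p_0,b)+W\psi(a,b)}{W+1}$$

is $1$-concavelike-convexlike, and its value is at most $(\psi(p_0,q)+Wu)/(W+1)$. The second assertion of Proposition 3.1 gives $b\in B$ with

$$\psi(p_0,b)+WM(b)\le\psi(p_0,q)+Wu+(W+1)(2h+1)<-(W+1)h.$$

Since $p_0$ was arbitrary, the matrix $\big(\psi(\xi_i,b)+WM(b)\big)_{i\in S,\,b\in B}$ has value less than $-(W+1)h$. Choose an optimal column strategy $q'$ for this matrix, supported on at most $k$ points. Let $b'$ be a rounding of $q'$ with respect to $\psi$. Then

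$$\psi(\cdot,b')\le\psi(\cdot,q')+h,\qquad M(b')\le\sum_bq'(b)M(b)+h.$$

Consequently $\xi_i\in V_{b'}$ for every $i\in S$. Since $\xi$ is typical, (6) follows.

*Step 2.* We turn (6) into a bound on sums. This is a finite form of Nikishin's principle [14], which we obtain from the log-optimal portfolio inequality (see [2]).

Let $z^*$ maximize $\sum_i\ln(T+z_i)$ over $G$. The first-order condition is

$$\sum_{i=1}^k\frac{T+z_i}{T+z_i^*}\le k\quad\text{for all }z\in G.$$

The set $N_0=\{i:z_i^*\le T\}$ omits at most $2\delta k$ indices, and $\sum_{i\in N_0}z_i\le2Tk$ for all $z\in G$. Taking $u=M(q)$, we obtain

$$\sum_{i\in N_0}g_q(\xi_i)\le2Tk\,(1+M(q))\quad\text{for all }q\in\Delta(B).\tag{7}$$

The set $N_0$ depends on $\xi$, but the number of possibilities is at most

$$\big(e/(2\delta)\big)^{2\delta k}\le\exp\big(2\sqrt{2\delta}\,k\big)\le\exp(3k/h^3).$$

We can therefore fix one set $N_0$, with $|N_0|\ge3k/4$, such that the set $E_0\subseteq A^{N_0}$ of tuples satisfying (7) has

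$$\nu^{N_0}(E_0)\ge\tfrac12\exp(-3k/h^3).\tag{8}$$

*Step 3.* We construct $p\in\Delta(A)$, supported on at most $K$ points, such that

$$\psi(p,q)\ge-h-1-M(q)/h\quad\text{for all }q\in\Delta(B).\tag{9}$$

We use the device of fixing biased coordinates, known from communication complexity [9]. At each moment we have a set $N\subseteq N_0$ of free indices, fixed values $\xi_i^*$ for $i\in N_0\setminus N$, and a set $E\subseteq A^N$ of positive measure $\nu^N(E)$. Every element of $E$, completed by the fixed values, belongs to $E_0$.

Start with $N=N_0$ and $E=E_0$. For $j=1,\dots,K$, perform the following two operations.

(a) For each $\xi\in E$, choose a rounding of the empirical measure of $(\xi_i)_{i\in N}$, with error at most $h$. Let $a_j$ be a most probable outcome. Keep in $E$ only the tuples whose rounding is $a_j$. The measure of $E$ is divided by at most $n$.

(b) As long as there are $i\in N$ and $a\in A$ with
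$$\nu^N(\xi_i=a\mid E)>e^{1/(4h)}\nu(a),$$
set $\xi_i^*=a$, remove $i$ from $N$, and replace $E$ by its section at $\xi_i=a$. Each such move multiplies the measure of $E$ by $\nu^N(\xi_i=a\mid E)/\nu(a)>e^{1/(4h)}$.

Let $N_j$ be the set of free indices after round $j$. The measure of $E$ never exceeds $1$. By (8), the total number of indices fixed is therefore at most

$$4h\left(\ln2+\frac{3k}{h^3}+K\ln n\right)\le\frac{12k}{h^2}+\frac{132k}{h^4}\le\frac k4.$$

Thus $|N|\ge k/2$ throughout the process.

At the end of round $j$, every $\xi\in E$ and every $q\in\Delta(B)$ satisfy

$$g_q(a_j)\le h+\frac1{|N_{j-1}|}\Bigg(\sum_{i\in N_j}g_q(\xi_i)+\sum_{i\in N_{j-1}\setminus N_j}g_q(\xi_i^*)\Bigg).$$

Take the conditional expectation over $E$. By (5) and the stopping rule in (b),

$$g_q(a_j)\le h+e^{1/(4h)}M(q)+\frac2k\sum_{i\in N_{j-1}\setminus N_j}g_q(\xi_i^*).\tag{10}$$

The sets $N_{j-1}\setminus N_j$ are disjoint. Since the final set $E$ is nonempty, all the fixed values are entries of a single tuple in $E_0$. As $g_q\ge0$, inequality (7) bounds the sum of $g_q(\xi_i^*)$ over all fixed indices.

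Let $p$ be the empirical measure of $a_1,\dots,a_K$. Averaging (10) over $j$ gives

$$M(q)-\psi(p,q)\le h+e^{1/(4h)}M(q)+\frac{4T}{K}(1+M(q)).$$

Now $e^{1/(4h)}\le1+1/(2h)$ and $4T/K=1/(2h)$, so (9) follows.

*Step 4.* Define

$$\psi'(a,b)=\Big(1-\frac1h\Big)\psi(p,b)+\frac1h\psi(a,b).$$

By (9),

$$v(\psi')=\min_{q\in\Delta(B)}\left[\Big(1-\frac1h\Big)\psi(p,q)+\frac{M(q)}h\right]\ge-h-1.$$

The function $\psi'$ is $(1/h)$-concavelike and $1$-convexlike, so Proposition 3.1 gives $\alpha(\psi')\ge-h-4$. Hence there is a measure $p'$, supported on at most $K+1$ points, with $\psi(p',b)\ge-h-4$ for all $b$. Rounding it yields

$$\alpha(\psi)\ge-h-4-\lceil\log(K+1)\rceil\ge-h-8\log h-10=-\Lambda(n).\qquad\square$$

Scalarization now gives the existence result.

**Corollary 3.1** *Suppose $|A|,|B|\le n$, and $\varphi:A\times B\to Z$ is $l$-concavelike-convexlike and satisfies (1). Then $(VEP_\tau)$ has a solution for every $\tau>2\Lambda(n)$.*

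**Proof.** The function $\psi=e^*\circ\varphi$ is $1$-concavelike-convexlike, and $\beta(\psi)\ge0$. Theorem 3.1 gives $\bar a$ with $\psi(\bar a,b)\ge-2\Lambda(n)$ for all $b$. Thus $e^*(\varphi(\bar a,b)+\tau l)>0$, so $\varphi(\bar a,b)+\tau l\notin-C$. □

## 4 Problems without strong solutions

We now show that the leading term of $\Lambda(n)$ cannot be lowered. The construction is in the spirit of the extremal approximately convex sets of [6], and it uses the binary entropy inequality that underlies several examples there. Here the number of points must be controlled, and the inequalities must hold in both variables.

For an integer $D\ge1$, put

$$s=2^{D+2},\qquad Q=D(D+2),\qquad d=d(D)=sQ.$$

Note that $\log d(D)=D+O(\log D)$ as $D\to\infty$.

**Proposition 4.1** *There are a set $P$ with $|P|\le16^d$ and a $1$-concavelike-convexlike function $\psi:P\times P\to[-D,D]$ such that*
$$\psi(a,b)=-\psi(b,a),\qquad\alpha(\psi)=-D,\qquad\beta(\psi)=D.$$

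**Proof.** For $x\in\mathbb R_+^d$, let $R_j(x)$ be the sum of the coordinates that remain after the $j-1$ largest are deleted. Define

$$X=\left\{x\in\big(\tfrac1d\mathbb Z_+\big)^d:\ R_j(x)\le1-\frac{\log j}{D+2}\ \text{ for }j=1,\dots,s\right\},$$

$$Y=\Big\{y\in\{0,\tfrac1Q,\dots,1\}^d:\ \sum_iy_i\le s-1\Big\},\qquad f(x,y)=\sum_ix_i(1-y_i).$$

Then $0\le f\le1$ on $X\times Y$. Both $dX$ and $QY$ consist of nonnegative integer vectors with sum at most $d$. Hence $|X|,|Y|\le\binom{2d}d\le4^d$.

Every $x\in X$ has $R_s(x)=0$. The indicator $y$ of its support therefore belongs to $Y$ and gives $f(x,y)=0$. Every $y\in Y$ has at most $(s-1)Q<d$ nonzero coordinates. Since $X$ contains the unit vectors, some $x\in X$ gives $f(x,y)=1$.

The function $f$ is $(1/Q)$-convexlike: round each coordinate of $ty_1+(1-t)y_2$ down to a multiple of $1/Q$.

For the first variable, let $x_1,x_2\in X$, $0<t<1$ and $z=tx_1+(1-t)x_2$. Given $1\le j\le s$, put $j_1=\lceil tj\rceil$ and $j_2=\lceil(1-t)j\rceil$. Since $(j_1-1)+(j_2-1)\le j-1$, we have

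$$\begin{aligned}R_j(z)&\le tR_{j_1}(x_1)+(1-t)R_{j_2}(x_2)\\&\le1-\frac{\log j+t\log t+(1-t)\log(1-t)}{D+2}\le1-\frac{\log j-1}{D+2}.\end{aligned}$$

Remove a total mass $\min\{R_1(z),1/(D+2)\}$ from $z$, starting with its smallest coordinates. The resulting vector $z'$ satisfies

$$R_j(z')=\Big(R_j(z)-\frac1{D+2}\Big)^+\le1-\frac{\log j}{D+2}\qquad(1\le j\le s).$$

In particular, $z'$ has fewer than $s$ nonzero coordinates. Rounding them down to multiples of $1/d$ loses mass at most $s/d=1/Q$ and produces a point of $X$. Thus $f$ is $\big(\frac1{D+2}+\frac1Q\big)$-concavelike.

We now use the reformulation in [3, Proposition 4.1]. Put $P=X\times Y$ and

$$\psi\big((x,y),(u,w)\big)=D\big(f(x,w)-f(u,y)\big).$$

This function is skew-symmetric and takes values in $[-D,D]$. Its error in either variable is at most $D\big(\frac1{D+2}+\frac2Q\big)=1$. Given $(x,y)$, choose $w$ with $f(x,w)=0$ and $u$ with $f(u,y)=1$. This shows that every row attains $-D$. By skew-symmetry, every column attains $D$. □

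Let $\tau(n)$ be the infimum of the numbers $\tau\ge0$ such that $(VEP_\tau)$ is solvable for all $A$, $B$ and $\varphi$ satisfying the assumptions of Corollary 3.1.

**Theorem 4.1** *As $n\to\infty$,*
$$\tau(n)=2\log\log n+O(\log\log\log n).$$
*The implied constant is independent of $Z$, $C$, $l$ and $e^*$. The same formula holds if only problems with $A=B$ and $\varphi(a,a)=0$ for all $a$ are considered.*

**Proof.** The upper bound is Corollary 3.1.

For the lower bound, take the largest $D$ with $16^{3d(D)}\le n$. Then $D=\log\log n-O(\log\log\log n)$. Add a column $*$ to the matrix of Proposition 4.1, with $\psi(\cdot,*)=D$. The matrix remains $1$-concavelike. It also remains $1$-convexlike, because any column $b$ lies below every convex combination of $b$ and $*$. Set

$$A=B=\{(a,b)\in P\times(P\cup\{*\}):\psi(a,b)=D\},$$

$$\varphi\big((a,b),(a',b')\big)=(\psi(a,b')-D)\,l.$$

Then $|A|\le n$. Both coordinate projections of $A$ are onto, so $\varphi$ is $l$-concavelike-convexlike. It vanishes on the diagonal and hence satisfies (1). Every row of $\varphi$ attains $-2Dl$, so $(VEP_\tau)$ has no solution for $\tau<2D$. □

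These finite sets can be placed in $\mathbb R$. They are compact, and every function on them is properly $C$-upper semicontinuous in the sense of [3]. Dividing $\varphi$ by $2D$ gives bifunctions with values between $-l$ and $0$, with arbitrarily small error $l/(2D)$, and with the value $-l$ in every row. Thus Theorems 3.2 and 3.3 and Corollary 3.3 of [3] have no stability estimate that is uniform over the underlying sets, even for uniformly bounded data.

The next example shows that the bound on $v(\psi)-\alpha(\psi)$ in Theorem 3.1 depends on the assumptions about the second variable.

**Example 4.1** For an integer $D\ge4$, let $B=\{1,\dots,2^D\}$ and $A=B\times\{0,\frac1D,\dots,D\}$. Define

$$\psi((i,r),j)=-r-(2^{D-r}-1)\mathbf 1_{\{i=j\}}.$$

This function is $(1+1/D)$-concavelike. To see this, take $(i,r),(i',r')\in A$ and $0<t<1$. We may assume $r-\log t\le r'-\log(1-t)$. Let $\bar r$ be the least grid value not below $\min\{D,r-\log t\}$. Then

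$$\bar r\le tr+(1-t)r'+1+\frac1D,\qquad2^{D-\bar r}-1\le t(2^{D-r}-1),$$

so $(i,\bar r)$ is the required point.

The uniform measure on $B\times\{0\}$ gives $v(\psi)\ge-1$. Choosing $j=i$ and using $2^u\ge u$ gives $\alpha(\psi)\le1-D$. After division by $1+1/D$, we obtain a $1$-concavelike function with

$$v-\alpha\ge D-3=\log|A|-O(\log\log|A|),\qquad|B|\le|A|.$$

Hence the convexlike assumption cannot be omitted. Replacing $B$ by $\Delta(B)$ makes the function affine in its second variable, with minimax gap at least $D-3$. So the bound on the cardinality of $B$ cannot be omitted either.

## 5 Approximate strong saddle points

Fix an integer $r\ge1$, and let $X=Y=[0,1]^r$ with the maximum norm. We call $f:X\times Y\to Z$ *1-Lipschitz* if

$$f(x,y)-f(x',y')\le_C\big(\|x-x'\|+\|y-y'\|\big)\,l$$

for all $x,x',y,y'$.

**Definition 5.1** *A point $(x_0,y_0)\in X\times Y$ is a strong $\tau$-saddle pair of $f$ if*
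$$f(x_0,y)-f(x,y_0)+\tau l\notin-C\setminus\{0\}\quad\text{for all }(x,y)\in X\times Y.$$

For $\tau=0$, this is the equilibrium problem through which strong $C$-saddle points are obtained in [3, Proposition 4.1 and Theorem 4.1]. For a continuous real function and $l=1$, the least admissible $\tau$ is $\min_y\max_xf-\max_x\min_yf$.

Let $\omega(\varepsilon)$ be the infimum of the numbers $\tau\ge0$ such that every 1-Lipschitz, $\varepsilon l$-concavelike-convexlike function $f:X\times Y\to Z$ has a strong $\tau$-saddle pair.

**Theorem 5.1** *For fixed $r$, as $\varepsilon\downarrow0$,*
$$\omega(\varepsilon)=2\varepsilon\log\log\frac1\varepsilon+O\Big(\varepsilon\log\log\log\frac1\varepsilon\Big).$$

**Proof.** For the upper bound, choose a grid of $n=\lceil\varepsilon^{-2}\rceil^r$ points such that every point of the cube is within $\varepsilon^2$ of the grid. The restriction of $e^*\circ f$ to pairs of grid points is $(\varepsilon+\varepsilon^2)$-concavelike-convexlike. Theorem 3.1, after rescaling, and the Lipschitz condition give $x_0,y_0$ with

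$$e^*\big(f(x_0,y)-f(x,y_0)\big)\ge-2(\varepsilon+\varepsilon^2)\Lambda(n)-2\varepsilon^2\quad\text{for all }x,y.$$

Hence $\omega(\varepsilon)\le2(\varepsilon+\varepsilon^2)\Lambda(n)+2\varepsilon^2$, which is the required estimate.

For the lower bound it suffices to treat $r=1$, since further coordinates can be ignored. Take the largest $D$ with $4D\cdot16^{d(D)}\le1/\varepsilon$. Then

$$D=\log\log(1/\varepsilon)-O\big(\log\log\log(1/\varepsilon)\big).$$

Let $P$ and $\psi$ be as in Proposition 4.1. Divide $[0,1]$ into $|P|$ equal intervals labelled by $P$, and let $\pi(x)$ be the label of an interval containing $x$. Let $\rho$ be the piecewise linear function equal to $0$ at the endpoints of these intervals and to $1$ at their midpoints. Define

$$F(x,y)=\rho(x)\rho(y)\,\psi(\pi(x),\pi(y))+D\big(\rho(x)-\rho(y)\big).$$

The choice of label at an endpoint does not affect $F$. The function $F$ is skew-symmetric and is $4D|P|$-Lipschitz in each variable.

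Since $|\psi|\le D$, moving $x$ to the midpoint of its interval does not decrease $F(x,y)$ for any $y$. At the midpoint labelled $a$, the function equals $\rho(y)\psi(a,\pi(y))+D(1-\rho(y))$. Thus $F$ inherits $1$-concavelikeness from $\psi$, and it is $1$-convexlike by skew-symmetry. Consequently $f=\varepsilon F\,l$ is 1-Lipschitz and $\varepsilon l$-concavelike-convexlike.

Given $x_0$, choose $b$ with $\psi(\pi(x_0),b)=-D$, and let $y$ be the midpoint labelled $b$. Then $F(x_0,y)=-D$. By skew-symmetry, every $y_0$ admits an $x$ with $F(x,y_0)=D$. For these points,

$$f(x_0,y)-f(x,y_0)=-2D\varepsilon\,l.$$

Hence $f$ has no strong $\tau$-saddle pair for $\tau<2D\varepsilon$. □

Theorems 4.1 and 5.1 determine the leading terms of $\tau(n)$ and $\omega(\varepsilon)$. We have not determined the true order of their remainders.
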